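# A Short Convergence Proof for the Two-Step Two-Sweep Modulus-Based Matrix Splitting Iteration Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bashirizadeh and Hajarian proved that the two-step two-sweep modulus-based matrix splitting (TSTM) iteration method converges when the system matrix is an $H_+$-matrix, both splittings are $H$-compatible, and the diagonal parameter matrix $\Omega$ is at least the diagonal part of the system matrix. In this article, we prove their theorem by estimating a single row of each linear system. The proof uses no spectral radius, block iteration matrix or comparison theorem for inverses, and the only result it quotes is the contraction mapping principle. Under the same assumptions, it also gives existence and uniqueness of the solution, an explicit linear rate, and convergence of their type II (TM II) method.

**AMS subject classifications:** 65F10, 90C33

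**Key words:** Linear complementarity problem, modulus-based method, two-step, two-sweep, $H_+$-matrix, weighted maximum norm.

## 1. Introduction

Linear complementarity problems occur in quadratic programming, contact mechanics and option pricing. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ with

$$z\ge0,\qquad w:=Az+q\ge0,\qquad z^Tw=0. \tag{1.1}$$

Modulus methods, which go back to van Bokhoven [11], replace (1.1) by an equation containing an absolute value. In 2010, Bai [1] combined this equation with a splitting of $A$. In 2011, Zhang [14] alternated two splittings, giving the two-step method. In 2016, Wu and Li [13] evaluated the absolute value at an older iterate, giving the two-sweep method.

In 2022, Bashirizadeh and Hajarian [2] joined the two ideas in the TSTM and TM II methods. Their main result [2, Theorem 4.1] is the convergence of TSTM for an $H_+$-matrix, two $H$-compatible splittings and $\Omega\ge\operatorname{diag}(A)$. Their proof is the only one known to us. It proceeds as follows:

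- the theory of $P$-matrices supplies the solution;
- a theorem on $H$-splittings and the inequality $|P^{-1}|\le\langle P\rangle^{-1}$ give a $2n\times2n$ block matrix that bounds the errors;
- a lemma on nonnegative block companion matrices reduces the question to an $n\times n$ matrix built from products of two inverses;
- that matrix is rearranged, and its spectral radius is bounded by means of a positive vector.

The analysis of a related two-sweep method by Li, Wang and Liu [9] follows the same plan.

In this article, we dispense with these steps. We show directly that each half-step is a contraction, jointly in its two inputs, in one weighted maximum norm. The half-steps then never have to be multiplied together, and the older iterate is handled by a two-line induction.

The tools are classical. Selecting the row of a largest component is the argument behind Varah's bound [12]. Our Lemma 2.2 is a weighted, two-input form of Hu's bound [8]. That bound and an identity like our (4.2) appear in [9], where they estimate a spectral radius after the block reduction. That maximum-norm contractions tolerate outdated inputs is the basic idea of asynchronous iterations [3, 4, 6]. For projected methods, Sengar, Kumar and Deepmala [10] also use a weighted maximum norm and the contraction principle, obtaining the weight from a spectral radius condition. Our contribution is to apply the row estimate to the iteration itself, so that it replaces the whole matrix analysis above.

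Section 2 fixes notation and proves two short lemmas. Section 3 recalls the methods. Section 4 proves the main theorem and then treats the companion results of [2]. Section 5 gives two exact examples, and Section 6 concludes. The main proof consists of Lemmas 2.1 and 2.2 and the proof of Theorem 4.1.

## 2. Preliminaries

Inequalities and absolute values are entrywise, and $e=(1,\dots,1)^T$. The diagonal part of $A$ is $D$, and $\rho$ denotes the spectral radius. Throughout, $\Omega$ is a positive diagonal matrix and $\gamma>0$.

The comparison matrix $\langle P\rangle$ of $P=(p_{ij})$ has diagonal entries $|p_{ii}|$ and off-diagonal entries $-|p_{ij}|$. As in [2, 7],

- $A$ is an $H_+$-matrix if its diagonal entries are positive and $\langle A\rangle$ is nonsingular with $\langle A\rangle^{-1}\ge0$;
- a splitting $A=M-N$ is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$.

For a vector $u>0$, put
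$$\|x\|_u=\max_i\frac{|x_i|}{u_i}.$$
The triangle inequality gives $\big\||x|-|y|\big\|_u\le\|x-y\|_u$. The contraction mapping principle says that a map $\mathbb R^n\to\mathbb R^n$ with Lipschitz constant less than one in some norm has exactly one fixed point.

The first lemma is the usual change of variables [1].

**Lemma 2.1.** *A vector $z$ solves LCP$(q,A)$ if and only if $z=(|x|+x)/\gamma$ for a solution $x$ of*
$$(\Omega+A)x=(\Omega-A)|x|-\gamma q. \tag{2.1}$$

**Proof.** For every $x$, the vectors $z=(|x|+x)/\gamma$ and $w=\Omega(|x|-x)/\gamma$ satisfy $z,w\ge0$ and $z^Tw=0$. Every pair with these properties arises in this way: take $x=\frac\gamma2(z-\Omega^{-1}w)$, for which $|x|=\frac\gamma2(z+\Omega^{-1}w)$ because each $z_iw_i=0$. This substitution turns $w=Az+q$ into (2.1). $\square$

**Lemma 2.2.** *Let $P,Q,R\in\mathbb R^{n\times n}$, $u>0$ and $\theta\ge0$ satisfy $\langle P\rangle u>0$ and $(|Q|+|R|)u\le\theta\langle P\rangle u$. Then $P$ is nonsingular, and $Py=Qa+Rb$ implies*
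$$\|y\|_u\le\theta\max\{\|a\|_u,\|b\|_u\}.$$

**Proof.** Put $t=\max\{\|a\|_u,\|b\|_u\}$ and choose $i$ with $|y_i|=\|y\|_u u_i$. Since $|y_j|\le\|y\|_u u_j$ for all $j$,
$$
\begin{aligned}
\|y\|_u(\langle P\rangle u)_i
&\le |p_{ii}||y_i|-\sum_{j\ne i}|p_{ij}||y_j|\le|(Py)_i|\\
&\le t\big((|Q|+|R|)u\big)_i\le t\theta(\langle P\rangle u)_i .
\end{aligned}
$$
Divide by $(\langle P\rangle u)_i$. The case $a=b=0$ shows that $Py=0$ forces $y=0$. $\square$

## 3. Methods for solving LCP$(q,A)$

Let $A=M_1-N_1=M_2-N_2$. For $s=1,2$, whenever $\Omega+M_s$ is nonsingular, let $\Phi_s(a,b)$ denote the solution $y$ of
$$(\Omega+M_s)y=N_sa+(\Omega-A)|b|-\gamma q. \tag{3.1}$$
For either value of $s$, the equation $x=\Phi_s(x,x)$ is exactly (2.1).

Both methods start from arbitrary $x^{(0)},x^{(1)}\in\mathbb R^n$ and return $z^{(k)}=(|x^{(k)}|+x^{(k)})/\gamma$.

**Method 3.1** (TSTM, [2, Method 3.3]). For $k=1,2,\dots$, compute
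$$x^{(k+\frac12)}=\Phi_2\big(x^{(k)},x^{(k-1)}\big),\qquad x^{(k+1)}=\Phi_1\big(x^{(k+\frac12)},x^{(k)}\big).$$

**Method 3.2** (TM II, [2, Method 3.4], as written out in Eq. (4.18) there). For $k=1,2,\dots$, compute
$$x^{(k+\frac12)}=\Phi_2\big(x^{(k)},x^{(k-1)}\big),\qquad x^{(k+1)}=\Phi_1\big(x^{(k+\frac12)},x^{(k+\frac12)}\big).$$

**Remark 3.1.** Write $A=D-B$ and $B=L+U$, with $L$ strictly lower and $U$ strictly upper triangular. The accelerated overrelaxation (AOR) versions of the methods use
$$M_1=\tfrac1\alpha(D-\beta L),\qquad M_2=\tfrac1\alpha(D-\beta U),\qquad N_s=M_s-A. \tag{3.2}$$

## 4. Convergence results

The following statement contains [2, Theorem 4.1] and has the same hypotheses.

**Theorem 4.1.** *Let $A$ be an $H_+$-matrix, let $A=M_1-N_1=M_2-N_2$ be $H$-compatible splittings, and let $\Omega\ge D$. Then LCP$(q,A)$ has a unique solution $z^*$, and Methods 3.1 and 3.2 are well defined. For either method and any $x^{(0)},x^{(1)}$, we have $z^{(k)}\to z^*$. The error is $O(\theta^k)$ for a number $\theta\in(0,1)$ independent of $q$, $\gamma$ and the initial vectors.*

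**Proof.** *Step 1: the weight.* Put $u=\langle A\rangle^{-1}e$. Then $u>0$, since $\langle A\rangle^{-1}$ is nonnegative and has no zero row.

For either splitting, adding $a_{ii}=m_{ii}-n_{ii}$ and $a_{ii}=|m_{ii}|-|n_{ii}|$ gives $m_{ii}+|m_{ii}|\ge2a_{ii}>0$, so $m_{ii}>0$. Together with $\Omega\ge D$, this yields
$$\langle\Omega+M_s\rangle=\Omega+\langle M_s\rangle,\qquad|\Omega-A|=\Omega-\langle A\rangle, \tag{4.1}$$
and therefore
$$\langle\Omega+M_s\rangle-|N_s|-|\Omega-A|=2\langle A\rangle. \tag{4.2}$$
Since $\langle A\rangle u=e>0$, we obtain
$$(|N_s|+|\Omega-A|)u<\langle\Omega+M_s\rangle u,\qquad s=1,2. \tag{4.3}$$

*Step 2: the contraction.* Choose $\theta\in(0,1)$ so that, for both $s$, the left side of (4.3) is at most $\theta$ times the right side. Apply Lemma 2.2 with $P=\Omega+M_s$, $Q=N_s$ and $R=\Omega-A$. It shows that $\Phi_s$ is well defined. Applied to the difference of two instances of (3.1), it gives
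$$\|\Phi_s(a,b)-\Phi_s(a',b')\|_u\le\theta\max\{\|a-a'\|_u,\|b-b'\|_u\}. \tag{4.4}$$
In particular, $x\mapsto\Phi_1(x,x)$ is a contraction. Hence (2.1) has exactly one solution $x^*$, and $\Phi_s(x^*,x^*)=x^*$ for both $s$. By Lemma 2.1, $z^*=(|x^*|+x^*)/\gamma$ is the unique solution of LCP$(q,A)$.

*Step 3: the induction.* Put $\varepsilon_j=\|x^{(j)}-x^*\|_u$ and $C=\max\{\varepsilon_0,\varepsilon_1/\theta\}$. The bound $\varepsilon_k\le C\theta^k$ holds for $k=0,1$. If it holds for $k-1$ and $k$, then for either method (4.4) gives
$$
\begin{aligned}
\varepsilon_{k+\frac12}&\le\theta\max\{\varepsilon_k,\varepsilon_{k-1}\}\le C\theta^k,\\
\varepsilon_{k+1}&\le\theta\max\{\varepsilon_{k+\frac12},\varepsilon_k\}\le C\theta^{k+1}.
\end{aligned}
$$
Thus $\|z^{(k)}-z^*\|_u\le2\varepsilon_k/\gamma\le2C\theta^k/\gamma\to0$. $\square$

**Remark 4.1.** By (4.2), the two sides of (4.3) differ by $2e$. The proof therefore allows every $\theta\in(0,1)$ with
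$$\theta\ge1-\frac{2}{\max_{s,i}\big((\Omega+\langle M_s\rangle)\langle A\rangle^{-1}e\big)_i}. \tag{4.5}$$

**Remark 4.2.** Steps 2 and 3 use the hypotheses only through (4.3). Hence the conclusions of Theorem 4.1 hold whenever some $u>0$ satisfies (4.3).

We now turn to the companion results of [2]. With $u=Ge$, where $G$ is the diagonal scaling used there, the next theorem gives [2, Theorem 4.5] and extends it from TM II to TSTM. Condition (II) is stated in the form used in the proof of that theorem.

**Theorem 4.2.** *Let $A$ be an $H_+$-matrix, and let $u>0$ satisfy $\langle A\rangle u>0$ and $(\langle M_s\rangle-|N_s|)u>0$ for $s=1,2$. The conclusions of Theorem 4.1 hold under either of the following conditions:*

(I) $\Omega\ge D$;

(II) $\frac12(|A|-\langle M_s\rangle+|N_s|)u<\Omega u\le Du$ *for* $s=1,2$.

**Proof.** For either splitting, $(\langle M_s\rangle-|N_s|)u>0$ forces $|m_{ii}|>|n_{ii}|$. As $m_{ii}-n_{ii}=a_{ii}>0$, we get $m_{ii}>0$, and the first identity in (4.1) holds.

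**Case I.** Here $|\Omega-A|=\Omega-\langle A\rangle$, so (4.3) reads $(\langle M_s\rangle-|N_s|+\langle A\rangle)u>0$.

**Case II.** Here $\Omega\le D$ and $|\Omega-A|=|A|-\Omega$, so (4.3) reads $(2\Omega-|A|+\langle M_s\rangle-|N_s|)u>0$.

In each case the inequality holds by assumption, and Remark 4.2 applies. $\square$

The next theorem contains [2, Theorem 4.3]. It also gives [2, Theorem 4.6] for $\Omega\ge D$. The latter is stated for every positive diagonal $\Omega$, but Example 5.2 shows that some restriction is needed.

**Theorem 4.3.** *Let $A$ be an $H_+$-matrix with the splittings (3.2). If $\Omega\ge D$, $0<\beta\le\alpha$ and $\alpha\rho(D^{-1}|B|)<1$, then the conclusions of Theorem 4.1 hold.*

**Proof.** Entrywise calculation gives
$$\langle M_s\rangle-|N_s|=\frac{1-|1-\alpha|}{\alpha}D-|B|.$$
For $\alpha\le1$ this is $\langle A\rangle$, and Theorem 4.1 applies.

For $\alpha>1$, put $J=\alpha D^{-1}|B|$ and $u=\sum_{j\ge0}J^je\ge e$. The series converges because $\rho(J)<1$. Both identities in (4.1) hold, so
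$$\big(\langle\Omega+M_s\rangle-|N_s|-|\Omega-A|\big)u=\tfrac2\alpha D(I-J)u=\tfrac2\alpha De>0.$$
Now apply Remark 4.2. $\square$

Finally, [2, Theorems 4.2 and 4.4] concern positive-definite matrices. Their norm assumptions imply $\rho(S)<1$ for the matrices $S$ below. Here we quote the standard fact that LCP$(q,A)$ has a unique solution when $A$ is positive-definite [5].

**Theorem 4.4.** *Let $A,M_1,M_2$ be positive-definite, and put*
$$E_s=|(\Omega+M_s)^{-1}|\,|N_s|,\qquad F_s=|(\Omega+M_s)^{-1}|\,|\Omega-A|.$$
*Let $S=E_1(E_2+F_2)+F_1$ for Method 3.1 and $S=(E_1+F_1)(E_2+F_2)$ for Method 3.2. If $\rho(S)<1$, then the corresponding method converges to the solution of LCP$(q,A)$ for any $x^{(0)},x^{(1)}$.*

**Proof.** Each $\Omega+M_s$ is positive-definite and hence nonsingular. By Lemma 2.1, (2.1) has a solution $x^*$, and (3.1) gives
$$|\Phi_s(a,b)-x^*|\le E_s|a-x^*|+F_s|b-x^*|.$$
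Put $u=\sum_{j\ge0}S^je>0$. Then $Su=u-e\le\theta u$ for some $\theta\in(0,1)$. Let $\varepsilon_k=\|x^{(k)}-x^*\|_u$ and $t=\max\{\varepsilon_k,\varepsilon_{k-1}\}$. Applying the displayed inequality to both half-steps gives $|x^{(k+1)}-x^*|\le tSu\le t\theta u$. By induction, $\varepsilon_k\le\theta^{\lfloor k/2\rfloor}\max\{\varepsilon_0,\varepsilon_1\}\to0$, and so $z^{(k)}\to z^*$. $\square$

## 5. Examples

Both examples are calculated exactly.

**Example 5.1.** Let $n=1$, $A=M_1=M_2=1$, $N_1=N_2=0$, $q=0$ and $\Omega=\omega>1$. Then $z^*=0$, and TSTM becomes
$$x^{(k+1)}=\frac{\omega-1}{\omega+1}\,|x^{(k)}|.$$
The factor equals the right side of (4.5), so that rate can be attained.

**Example 5.2.** Use the splittings (3.2) with
$$A=\begin{bmatrix}1&0&0\\0&1&-\frac18\\0&-\frac18&1\end{bmatrix},\qquad q=-e,\qquad\alpha=\beta=4,\qquad\gamma=2,\qquad\Omega=\tfrac14I.$$
Here $A$ is an $H_+$-matrix and $\alpha\rho(D^{-1}|B|)=\frac12$. Thus every hypothesis of Theorem 4.3 holds except $\Omega\ge D$. For both $s$, the first row of (3.1) is
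$$y_1=4-\tfrac32(a_1+|b_1|).$$
Starting from $x_1^{(0)}=x_1^{(1)}=-8$, TM II gives $x_1^{(k+\frac12)}=4$ and $x_1^{(k+1)}=-8$ for all $k\ge1$. Hence $z_1^{(k)}=0$ for all $k$, whereas $z_1^*=1$. The condition on $\Omega$ therefore cannot simply be omitted.

## 6. Conclusions

For an $H_+$-matrix with $H$-compatible splittings and $\Omega\ge D$, the convergence of TSTM follows from the identity (4.2), an estimate of one row, and a scalar induction. The same argument proves that the iteration is well defined, that the solution exists and is unique, and that TSTM and TM II both converge with the explicit rate (4.5). For other splittings or parameters, it suffices to find a positive vector satisfying (4.3).
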